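\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\bx{\mathbf x}
\def\bw{\mathbf w}
\def\ba{\mathbf a}
\def\bb{\mathbf b}
\def\bz{\mathbf z}
\def\bq{\mathbf q}
\def\bK{\mathbf K}
\def\calH{\mathcal H}
\def\calG{\mathcal G}
\def\mse{{\rm mse}}
\def\diag{{\rm diag}}

\begin{document}

\title{How Much Can Bias Correction Increase the Bias of Regularized Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bias corrected ridge regression and its kernel version were proposed for streaming data because they have smaller bias as the block size $n$ tends to infinity. In a stream, however, $n$ is fixed. We show that the correction can then increase the bias, and we determine by how much. For a kernel bounded by $\kappa^2$ and penalty $\lambda$, the worst ratio of corrected to uncorrected prediction bias is an explicit algebraic function of $s=\kappa^2/(n\lambda)$. It behaves like $1+s^2/2$ for small $s$ and like $\sqrt s/2$ for large $s$. For the regression coefficients we find the worst ratio up to absolute constants. It starts to diverge already at $\lambda\asymp n^{-2/3}$. Neither retuning nor higher order correction improves these orders. Finally, we give corrections based on two consecutive blocks that have the same asymptotic bias and never increase the bias.
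\end{abstract}

\section{Introduction}

Data that arrive in blocks are often processed by fitting a base algorithm to each block and averaging the fits. The divide and conquer method \cite{ZDW} treats a large stored data set in the same way. If the base estimator has variance $v$ and a bias of norm $b$, the average over $t$ independent blocks has mean squared error $b^2+v/t$. The quality of a long run is therefore decided by the bias on one block.

We consider blocks of $n$ independent observations from the model
$$y=f^*(\bx)+\epsilon,\qquad \bE[\epsilon\,|\,\bx]=0,\qquad \bE[y^2]<\infty .$$
Wu \cite{Wu} proposed to subtract a plug-in estimate of the bias from ridge regression and from the regularization kernel network (kernel ridge regression). That paper proves that the correction lowers the limit of the bias as $n\to\infty$ with $\lambda$ fixed, and concludes from this and from simulations that the correction is safe. But in a stream it is $t$ that grows, not $n$. \emph{Does the correction reduce the bias at a fixed block size, and if not, how much harm can it do?}

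Given the inputs, the correction changes the error of the coefficients from $-R\bw$ to $-R^2\bw$, where $0\preceq R\preceq I$, so it always helps. Averaging over blocks replaces these matrices by $\bE[R]$ and $\bE[R^2]$. These are still ordered, but they need not commute, and the comparison of norms is lost. For a small example in the prediction norm, take the linear kernel, $n=\lambda=1$, $\bx$ uniform on $\{(1,0),(2,2)\}$, and true coefficients $(1,-1)$. The correction moves the mean estimate from $(\frac14,0)$ to $(\frac38,0)$, and the squared prediction bias rises from $52/128$ to $61/128$.

We answer the question for both algorithms, in the norms used in \cite{Wu}, assuming only bounded inputs or a bounded kernel. Section \ref{sec:rr} gives the order of the worst ratio for ridge regression, and Section \ref{sec:rkn} gives the exact worst ratio for the kernel network. The proofs are in Sections \ref{sec:pf1} and \ref{sec:pf2}. Section \ref{sec:block} turns to streams. There we find that for ridge regression the correction costs at most a factor $4$ in mean squared error on one block, but can cost a factor of order $n$ after $n$ blocks. We also show how to repair it. Section \ref{sec:con} discusses the scope of the results.

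\subsection{Related Work}

The corrected estimator is a form of twicing \cite{Tukey} and of iterated Tikhonov regularization. It is also known as the almost unbiased ridge estimator \cite{SCD}. For a fixed design its bias decreases with each further correction; see \cite{GT}.

For random designs, the closest results after \cite{Wu} are the learning rates for the averaged corrected estimator in \cite{GSW,LC,SW}. They bound the error from above over classes defined by source conditions. They do not compare the corrected and uncorrected biases on the same problem. Problem by problem comparisons of gradient methods with ridge regression appear in \cite{AKT,WBKLY}, and tight risk bounds for iterated ridge regression in \cite{KFBLW}. These concern the risk on a single data set, not the bias that survives averaging. The lower bounds used in \cite{WBKLY} assume a sign symmetry that cancels off-diagonal terms, and such terms are the source of our effect. For a different correction, aimed at sketching bias, \cite{LS} remarks that a higher order need not give a smaller bias. We know of no earlier determination of the ratios studied here.

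Several of our tools have precedents. The parameter $s$ also governs the risk bound of \cite{MR}. Lemma \ref{lem:rep} applies the classical Schur complement, or projection, method \cite{Fesh}. Our examples use the fact that many weak features act as an extra ridge penalty \cite{BLLT,KLS}; we let that penalty depend on the input. The corrections in Section \ref{sec:block} use a proximal step on fresh data, as in \cite{WWS}, and the Vovk--Azoury--Warmuth forecaster \cite{AW,GKV,Vovk}. The exchangeability argument there is of the kind used in \cite{FW,MR}.

\section{Finite sample bias of corrected ridge regression}
\label{sec:rr}

Let $f^*$ be an affine function on $\RR^p$ with slope $\bw$, and let $n\ge2$. Write $\hat\Sigma=\frac1n\sum_i(\bx_i-\bar\bx)(\bx_i-\bar\bx)^\top$. Ridge regression with a free intercept and its correction of order $k$ are
$$\hat\bw=(\lambda I+\hat\Sigma)^{-1}\frac1n\sum_{i=1}^n(\bx_i-\bar\bx)y_i,\qquad
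\hat\bw_k=\sum_{j=0}^k\lambda^j(\lambda I+\hat\Sigma)^{-j}\hat\bw .$$
The estimator recommended in \cite{Wu} is $\hat\bw^\sharp=\hat\bw_1$. Define
$$b_k(n,\lambda)=\|\bE[\hat\bw_k]-\bw\|,\qquad b=b_0,\qquad b^\sharp=b_1.$$
We assume $\|\bx-\bE[\bx]\|\le M$ almost surely and put
$$s=\frac{M^2}{n\lambda},\qquad \sigma=\frac s{1+s},\qquad
\Delta=\sigma\sqrt{ns}=\frac{M^3}{\sqrt\lambda\,(M^2+n\lambda)}.$$

\begin{theorem}\label{thm:rrup}
For every such model and every $\lambda>0$,
$$b^\sharp(n,\lambda)\le\left(1+\tfrac14\Delta\right)b(n,\lambda).$$
\end{theorem}

The order of this bound cannot be improved, even if the corrected estimator may choose its penalty and its order with full knowledge of the model.

\begin{theorem}\label{thm:rrlow}
There are absolute constants $c,c_0>0$ with the following property. For all $n\ge2$, $M>0$ and $\lambda\ge M^2e^{-c_0n}$, there is a noise free linear model, in some dimension $p$, with $\|\bx-\bE[\bx]\|\le M$ and
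$$\inf_{k\ge1,\ \lambda'>0}b_k(n,\lambda')\ \ge\ c\,(1+\Delta)\,b(n,\lambda)>0 .$$
\end{theorem}

In this range of $\lambda$, the worst ratio is thus bounded if and only if $\lambda$ is at least of order $M^2n^{-2/3}$. At $\lambda=M^2/n$ it is of order $\sqrt n$.

A Gaussian design cannot show the effect. If the law of $\bx-\bE[\bx]$ is invariant under sign changes of the principal components, then $\bE[R]$ and $\bE[R^2]$, with $R=\lambda(\lambda I+\hat\Sigma)^{-1}$, are diagonal in the same basis. Hence $b^\sharp\le b$ for every $n$. This covers the simulated models in \cite{Wu}.

\section{Proofs of Theorem \ref{thm:rrup} and Theorem \ref{thm:rrlow}}
\label{sec:pf1}

We begin with three lemmas. The first says that, in the mean, sampling acts as an extra operator valued penalty $D$ whose average size is at most $s$.

\begin{lemma}\label{lem:rep}
Let $Z$ be a uniformly bounded random positive operator on a separable Hilbert space $\calH$. Suppose that $C=\bE[Z]$ satisfies $\bE[(Z-C)^2]\preceq sC$. Put $\sigma=s/(1+s)$,
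$$A=\bE[(I+Z)^{-1}],\qquad B=\bE[(I+Z)^{-2}].$$
There are a Hilbert space $\calG$ and bounded operators $U:\calH\to\calG$ and $D\succeq0$ on $\calG$ such that, with $Q_j=U^*(I+D)^{-j}U$,
\begin{enumerate}
\item[{\rm(i)}] $U^*U=C$ and $U^*DU\preceq sC$;
\item[{\rm(ii)}] $A=(I+Q_1)^{-1}$ and $B=A-AQ_2A$;
\item[{\rm(iii)}] $(1-\sigma)Q_1\preceq Q_2\preceq Q_1\preceq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\calG$ be the space of square integrable $\calH$ valued random variables, on which $Z$ acts by multiplication. Let $J:\calH\to\calG$ embed the constants, so that $J^*$ is the expectation and $JJ^*$ is an orthogonal projection. Set
$$U=Z^{1/2}J,\qquad D=Z-UU^*=Z^{1/2}(I-JJ^*)Z^{1/2}\succeq0.$$
Then $U^*U=C$ and $U^*DU=\bE[Z^2]-C^2$, which proves (i).

For $\mu>0$, the Woodbury identity gives
$$\bE[\mu(\mu I+Z)^{-1}]=I-U^*(\mu I+D+UU^*)^{-1}U=\big(I+U^*(\mu I+D)^{-1}U\big)^{-1}.$$
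At $\mu=1$ this is the formula for $A$. Its derivative at $\mu=1$ is $A-B=AQ_2A$. This proves (ii).

Let $\ba$ be a unit vector in the range of $U$ and $m_j=\langle\ba,(I+D)^{-j}\ba\rangle$. By (i), the spectral measure of $D$ at $\ba$ has mean at most $s$. Jensen's inequality gives $m_1\ge1/(1+s)$ and $m_2\ge m_1^2\ge(1-\sigma)m_1$. Since $m_2\le m_1\le1$, (iii) follows.
\end{proof}

\begin{lemma}\label{lem:cov}
In the setting of Section \ref{sec:rr}, $Z=\hat\Sigma/\lambda$ satisfies the hypothesis of Lemma \ref{lem:rep}, and $\|C\|\le ns$.
\end{lemma}

\begin{proof}
We may assume $\bE[\bx]=0$. Let $\Sigma=\bE[\bx\bx^\top]$. Then
$$n\hat\Sigma-(n-1)\Sigma=\frac{n-1}n\sum_i(\bx_i\bx_i^\top-\Sigma)-\frac1n\sum_{i<j}(\bx_i\bx_j^\top+\bx_j\bx_i^\top).$$
The product of two different summands has mean zero. So the expected square is
$$\frac{(n-1)^2}n\Big(\bE[\|\bx\|^2\bx\bx^\top]-\Sigma^2\Big)+\frac{n-1}n\Big(\Sigma^2+{\rm tr}(\Sigma)\Sigma\Big)\preceq(n-1)M^2\Sigma .$$
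Divide by $(n\lambda)^2$ and note that $C=(n-1)\Sigma/(n\lambda)$ has norm at most $M^2/\lambda=ns$.
\end{proof}

For an integer $k\ge0$ and $\nu>0$ define
\begin{equation}\label{eq:filter}
r(x)=(1+x/\nu)^{-k-1},\qquad g(x)=\frac{1-r(x)}x ,
\end{equation}
with $g$ extended to $0$ by continuity. The estimator of order $k$ with penalty $\lambda'=\nu\lambda$ has bias $-\bE[r(Z)]\bw$. In particular, $b=\|A\bw\|$ and $b^\sharp=\|B\bw\|$.

\begin{lemma}\label{lem:filter}
The following hold for all $\nu>0$.
\begin{enumerate}
\item[{\rm(i)}] For $k\ge0$ we have $0\le g(x)\le1/x$. For symmetric matrices $G,G'\succeq x_0I\succ0$ we have $\|g(G)-g(G')\|_F\le x_0^{-2}\|G-G'\|_F$ in the Frobenius norm.
\item[{\rm(ii)}] For $k\ge1$ there is $\tau\in\{1,3\}$ with $|r(\tau)-\frac1{1+\tau}|\ge\frac1{50}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $1-r(x)$ and $-xr'(x)$ lie in $[0,1]$, and $x^2g'(x)$ is their difference. Hence $0\le g(x)\le1/x$ and $|g'(x)|\le x^{-2}$. If $Gu=xu$ and $G'u'=x'u'$, then $u^\top(g(G)-g(G'))u'=(g(x)-g(x'))u^\top u'$ and $u^\top(G-G')u'=(x-x')u^\top u'$. Summing squares over two orthonormal eigenbases proves (i).

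For $k\ge1$ the function $\phi=r^{-1/2}$ is convex with $\phi(0)=1$, so $\phi(3)\ge3\phi(1)-2$. If $r(1)\le0.52$, then $\phi(3)\ge2.15$ and $r(3)<0.23$. This proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rrup}]
By Lemma \ref{lem:rep} (iii), we can write $Q_2=(1-\frac\sigma2)Q_1+\frac\sigma2Q_1^{1/2}YQ_1^{1/2}$ with $\|Y\|\le1$. Since $AQ_1=I-A$,
$$B\bw=\Big(\tfrac\sigma2I+(1-\tfrac\sigma2)A-\tfrac\sigma2AQ_1^{1/2}YQ_1^{1/2}\Big)A\bw .$$
Now use $\|A\|\le1$, $\|AQ_1^{1/2}\|\le\sup_{x\ge0}\frac{\sqrt x}{1+x}=\frac12$ and $\|Q_1\|\le ns$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rrlow}]
The model will have one strong feature, two weak features and many nuisance features. Sampling leaks part of the strong coefficient into the weak ones. We choose $\bw$ so that ridge shrinkage cancels the leak in both weak coordinates, which no corrected estimator can do.

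\emph{The model.} Rescale $\bx$ so that $n\lambda=1$ and $M^2=s$. Let $\eta_0\le1/8$ be a small absolute constant and $c_0=\eta_0^2$. Let $\beta\in(0,\eta_0]$ be a second small absolute constant, fixed at the end. The constants in $O(\cdot)$ are absolute and do not depend on $\beta$, $k$ or $\nu$. Put
$$\delta=\beta\sigma,\qquad\tau_0=ns/4,\qquad\tau_1=1,\qquad\tau_2=3.$$
The model $\bx=0$, $\bw\ne0$ has all biases equal. So we may assume $\Delta\ge\Delta_0$ for a large constant $\Delta_0=\Delta_0(\beta)$. We have $\Delta^2\le ns\le e^{c_0n}$, $n\sigma^2\ge\min\{\Delta^2,n/4\}$ and $\sigma\tau_0\ge\Delta^2/4$. For large $\Delta_0$, therefore,
\begin{equation}\label{eq:small}
n^{-1/2}+\tau_0^{-1}\le\beta\delta .
\end{equation}
Let $\omega$ be uniform on $\{-1,1\}^2$. Independently, let $\xi$ be uniform on the $2N$ signed coordinate vectors of $\RR^N$, where $N\ge n^2\tau_0^2$. Define
$$\bx=\Big(\sqrt{\tfrac{\tau_0}n}\,\omega_1\omega_2,\ \sqrt{\tfrac{\tau_1}n}\,\omega_1,\ \sqrt{\tfrac{\tau_2}n}\,\omega_2,\ \sqrt d\,\xi\Big),\qquad d=\delta(2+\omega_1+\omega_2).$$
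Then $\bE[\bx]=0$ and $\|\bx\|^2\le s/4+4/n+4\delta\le s$. The symmetry $\xi\mapsto-\xi$ shows that $\bE[r(Z)]$ preserves the span of the first three coordinates, which we number $0,1,2$. Let $\mathcal R$ be its restriction to this span. We claim that, for $i,j\in\{1,2\}$ and all $k\ge0$, $\nu>0$,
\begin{equation}\label{eq:claim}
\begin{gathered}
\mathcal R_{ij}=r(\tau_j)\mathbf 1_{\{i=j\}}+O(\beta),\qquad A_{00}=O(1/\tau_0),\\
\mathcal R_{j0}=\frac\delta{\sqrt{\tau_0}}\left(\frac{1-r(\tau_j)}{\sqrt{\tau_j}}+O(\beta)\right).
\end{gathered}
\end{equation}

\emph{Proof of the claim.} Let $\eta$ be the largest deviation from $1/4$ of the four empirical frequencies of $\omega$, so that $\bE[\eta]=O(n^{-1/2})$. Consider the event that $\eta\le\eta_0$ and $\xi_1,\dots,\xi_n$ are orthogonal. By Hoeffding's inequality its complement has probability at most $8e^{-2c_0n}+n^2/(2N)\le\tau_0^{-2}$. Since $\|r(Z)\|\le1$, the complement is absorbed by the error terms in \eqref{eq:claim}. We work on this event.

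Let $X$ be the centered $n\times(3+N)$ data matrix, $X_0$ its first three columns, and $\Pi$ the centering projection on $\RR^n$. Then $Z=X^\top X$ and
$$XX^\top=X_0X_0^\top+\Pi\,\diag(d_1,\dots,d_n)\,\Pi.$$
The columns of $X_0$ span the centered vectors whose entries are a function of $\omega$. This space is invariant under $XX^\top$. Gram--Schmidt gives $X_0=VF$, where $V$ has orthonormal columns and
$$F=T\,\diag(\sqrt{\tau_0},\sqrt{\tau_1},\sqrt{\tau_2}),\qquad T=I+O(\eta)\ \hbox{ is upper triangular}.$$
Comparing empirical and true moments of $\omega$, we also get
$$\hat D:=V^\top\diag(d_1,\dots,d_n)V=\delta\begin{pmatrix}2&1&1\\1&2&0\\1&0&2\end{pmatrix}+O(\delta\eta).$$
Let $G=FF^\top+\hat D$. As $r(Z)=I-X^\top g(XX^\top)X$, its leading $3\times3$ block is $\hat{\mathcal R}=I-F^\top g(G)F$.

The columns of $F$ are $F_0=\sqrt{\tau_0}T_{00}e_0$ and $F_j=\sqrt{\tau_j}e_j+O(\eta)$, $j=1,2$. Thus $G=\diag(\tau_0T_{00}^2,1,3)+O(\delta+\eta)$, and $G\succeq\frac12I$ if $\eta_0$ is small. Lemma \ref{lem:filter} (i) yields
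\begin{equation}\label{eq:row}
F_j^\top g(G)=\sqrt{\tau_j}\,g(\tau_j)e_j^\top+O(\delta+\eta),\qquad j=1,2.
\end{equation}
Hence $\hat{\mathcal R}_{ij}=r(\tau_j)\mathbf 1_{\{i=j\}}+O(\delta+\eta)$ for $i,j\in\{1,2\}$.

Next let $z=(F^\top)^{-1}e_0=\tau_0^{-1/2}(e_0+O(\eta))$. Then $F_0=Gz-\hat Dz$ and $F_j^\top z=0$ for $j=1,2$, so
$$\hat{\mathcal R}_{j0}=F_j^\top r(G)z+F_j^\top g(G)\hat Dz .$$
All entries of $G$ except $G_{00}$ are $O(1)$. The $(j,0)$ entry of the identity $r(G)G=Gr(G)$ therefore gives $r(G)_{j0}=O(1/\tau_0)$. Together with \eqref{eq:row}, this shows
$$\sqrt{\tau_0}\,\hat{\mathcal R}_{j0}=\delta\sqrt{\tau_j}\,g(\tau_j)+O(\delta^2+\eta+\tau_0^{-1}).$$
Finally, for $k=0$ and $\nu=1$ the Woodbury identity gives
$$\hat{\mathcal R}=\big(I+F^\top(I+\hat D)^{-1}F\big)^{-1}\preceq F^{-1}(I+\hat D)(F^\top)^{-1},$$
so $\hat{\mathcal R}_{00}\le z^\top(I+\hat D)z=O(1/\tau_0)$. Taking expectations and using \eqref{eq:small} proves \eqref{eq:claim}.

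\emph{The coefficients.} Choose $\bw=(1,w_1,w_2,0,\dots,0)$ with $(A\bw)_1=(A\bw)_2=0$. Then $A\bw=\alpha e_0$, where $\alpha=\bw^\top A\bw$ is a Schur complement in a positive definite matrix and so lies in $(0,A_{00}]$. Thus
\begin{equation}\label{eq:ridgesmall}
0<b(n,\lambda)=\bw^\top A\bw=O(1/\tau_0).
\end{equation}
By \eqref{eq:claim} with $r(x)=1/(1+x)$, we have $w_j=-\delta\tau_0^{-1/2}(\sqrt{\tau_j}+O(\beta))$. For general $k$ and $\nu$, \eqref{eq:claim} now gives
$$(\mathcal R\bw)_j=\frac\delta{\sqrt{\tau_0}}\left(\frac{1-(1+\tau_j)r(\tau_j)}{\sqrt{\tau_j}}+O(\beta)\right),\qquad j=1,2.$$
If $k\ge1$, Lemma \ref{lem:filter} (ii) shows that the inner fraction has absolute value at least $1/25$ for some $j$. Fix $\beta$ so that the error term is at most $1/50$. Then
\begin{equation}\label{eq:corrlarge}
\inf_{k\ge1,\ \lambda'>0}b_k(n,\lambda')\ge\frac{\beta\sigma}{50\sqrt{\tau_0}}.
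\end{equation}
Since $\sigma\sqrt{\tau_0}=\Delta/2$, the theorem follows from \eqref{eq:ridgesmall} and \eqref{eq:corrlarge}.
\end{proof}

\section{Finite sample bias of the corrected kernel network}
\label{sec:rkn}

Let $K$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\calH_K$ and $K(\bx,\bx)\le\kappa^2$. Write $K_\bx=K(\bx,\cdot)$, $\hat L=\frac1n\sum_iK_{\bx_i}\otimes K_{\bx_i}$ and $L_K=\bE[\hat L]$. We also write $L_K$ for the integral operator of $K$ on $L^2$, the space of square integrable functions of $\bx$. The kernel network and its corrections are
$$\hat f=(\lambda I+\hat L)^{-1}\frac1n\sum_{i=1}^ny_iK_{\bx_i},\qquad
\hat f_k=\sum_{j=0}^k\lambda^j(\lambda I+\hat L)^{-j}\hat f .$$
We measure the bias in the prediction norm:
$$b_{K,k}(n,\lambda)=\|\bE[\hat f_k]-f^*\|_{L^2},\qquad b_K=b_{K,0},\qquad b_K^\sharp=b_{K,1}.$$
The target may be any function in $L^2$.

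For $s>0$ put $\ell=1/(1+s)$ and consider the quadratic equation
\begin{equation}\label{eq:rho}
2\rho(1+\ell-\rho)=(1-\rho)(1-\ell)(1+\ell)^2 .
\end{equation}
The left side minus the right side is negative at $\rho=0$ and equals $\frac12(\ell+\ell^2+\ell^3)$ at $\rho=\frac12$. So there is exactly one root $\rho\in(0,\frac12)$. Define
$$\Gamma(s)=\frac{1-\rho}{\sqrt{1-2\rho}}.$$

\begin{theorem}\label{thm:exact}
The worst ratio of the two prediction biases is $\Gamma$. More precisely:
\begin{enumerate}
\item[{\rm(i)}] For all $K$, $n\ge1$, $\lambda>0$, all input distributions and all $f^*\in L^2$,
$$b_K^\sharp(n,\lambda)\le\Gamma\Big(\frac{\kappa^2}{n\lambda}\Big)\,b_K(n,\lambda).$$
\item[{\rm(ii)}] For every $s>0$, the supremum of $b_K^\sharp/b_K$ over all $n$, $\lambda$ and all models with $K(\bx,\bx)\le sn\lambda$ and $b_K>0$ equals $\Gamma(s)$.
\end{enumerate}
\end{theorem}

Since $\Gamma^2=1+\rho^2/(1-2\rho)>1$, no positive value of $s$ guarantees that the correction helps. Equation \eqref{eq:rho} gives $\rho=s+O(s^2)$ as $s\to0$ and $1-2\rho\sim\ell$ as $s\to\infty$. Hence
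$$\Gamma(s)=1+\tfrac12s^2+O(s^3)\quad(s\to0),\qquad\Gamma(s)\sim\tfrac12\sqrt s\quad(s\to\infty).$$
Also $\Gamma(1)=1.138\ldots$. So for $\lambda\ge\kappa^2/n$ the prediction bias never grows by more than $14\%$, in contrast with the factor $\sqrt n$ for the coefficients. For smaller $\lambda$ the loss is unbounded, and again it cannot be tuned away.

\begin{theorem}\label{thm:retune}
There is an absolute constant $c>0$ such that, for every $s>0$, all $n\ge n_0(s)$ and all $\lambda>0$, some model with $K(\bx,\bx)\le sn\lambda$ satisfies
$$\inf_{k\ge1,\ \lambda'>0}b_{K,k}(n,\lambda')\ \ge\ c\sqrt{1+s}\;b_K(n,\lambda)>0 .$$
\end{theorem}

\section{Proofs of Theorem \ref{thm:exact} and Theorem \ref{thm:retune}}
\label{sec:pf2}

Both parts of Theorem \ref{thm:exact} come from one identity. Fix $s$, with $\ell$ and $\rho$ as above, and define
$$h(d)=\frac{(1-l)(1+l)^2}{1+l-\rho},\qquad l=\frac1{1+d},\quad d\ge0.$$
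Equation \eqref{eq:rho} says that $h(s)=2\rho/(1-\rho)$.

\begin{lemma}\label{lem:id}
The function $h$ is increasing and concave. Let $D\succeq0$ be a bounded operator on a real Hilbert space, and let $\ba,\bb$ be vectors. Put
$$L=(I+D)^{-1},\quad P=(1-\rho)I+L,\quad\bz=\bb-\rho\ba,\quad\bq=\bb-\tfrac12P^{-1}(I+L)\bz .$$
Then
\begin{multline}\label{eq:id}
\frac{1-2\rho}{2(1-\rho)}\Big(\Gamma(s)^2\|\ba\|^2-\|\ba-\bb\|^2\Big)\\
=\langle\bb,L^2\ba-L\bb\rangle+\frac1{4\rho}\langle\bz,(h(s)I-h(D))\bz\rangle+\frac1\rho\langle\bq,(I-L)P\bq\rangle .
\end{multline}
\end{lemma}

\begin{proof}
Since $(1+l)^2=(1+l-\rho)(1+l+\rho)+\rho^2$, we have
$$h(d)=\Big(1-\frac1{(1+d)^2}\Big)+\frac{\rho d}{1+d}+\frac{\rho^2d}{1+(1-\rho)(1+d)}.$$
Each of the three terms is increasing and concave.

Expanding the squares shows that the left side of \eqref{eq:id} equals
$$\frac{\|\bz\|^2}{2(1-\rho)}+\langle\bb,\ba-\bb\rangle=\frac{h(s)}{4\rho}\|\bz\|^2+\langle\bb,\ba-\bb\rangle.$$
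Substitute $\ba=(\bb-\bz)/\rho$ and complete the square to get
\begin{align*}
\langle\bb,\ba-\bb\rangle-\langle\bb,L^2\ba-L\bb\rangle
&=\frac1\rho\Big(\langle\bb,(I-L)P\bb\rangle-\langle\bb,(I-L^2)\bz\rangle\Big)\\
&=\frac1\rho\langle\bq,(I-L)P\bq\rangle-\frac1{4\rho}\langle\bz,h(D)\bz\rangle.
\end{align*}
The two displays give \eqref{eq:id}.
\end{proof}

The next lemma shows that any diagonal extra penalty between $0$ and $s$ occurs in a limit of actual models. The estimators do not change when $K$ and $\lambda$ are multiplied by the same number, so in the examples we take $n\lambda=1$.

\begin{lemma}\label{lem:real}
Let $C_0\succeq0$ and $D=\diag(d_1,\dots,d_m)$ be $m\times m$ matrices with $0\le d_j\le s$ and $G=C_0+D$ invertible. Let $f\in\RR^m$. There is a sequence of noise free models on finite input spaces, with $K(\bx,\bx)\le s$, such that
$$\lim_{n\to\infty}b_{K,k}(n,\nu/n)=m^{-1/2}\|f-C_0\,g(G)f\|$$
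uniformly in $k\ge0$ and $\nu>0$. Here $g$ is given by \eqref{eq:filter}.
\end{lemma}

\begin{proof}
Let $\bx$ be uniform on $\{1,\dots,m\}\times\{1,\dots,n^6\}$, and call its first coordinate its type. For points $\bx,\bx'$ of types $j,j'$ put $f^*(\bx)=f_j$ and
$$K(\bx,\bx')=c_n\Big(\frac mn(C_0)_{jj'}+d_j\mathbf 1_{\{\bx=\bx'\}}\Big),\qquad c_n=\frac s{s+m\|C_0\|/n}\to1 .$$
Then $K(\bx,\bx)\le s$. Split $f=C_0G^{-1}f+DG^{-1}f$ between the two summands of $K$. The two parts have squared norms $O(n)$ and $O(n^6)$ in the corresponding kernel spaces, so $\|f^*\|_K=O(n^3)$. As $\hat f_k=(I-r(n\hat L))f^*$, we get $\|\hat f_k\|_\infty=O(n^3)$ for every sample, uniformly in $k$ and $\nu$.

Fix a point $\bx$ of type $j$. Let $T$ be the $n\times m$ matrix of type indicators of the sample and $\Phi=\frac mnT^\top T$, a diagonal matrix. With probability $1-O(n^{-4})$, the points $\bx,\bx_1,\dots,\bx_n$ are distinct and $\|\Phi-I\|\le n^{-1/4}$. The complementary event contributes $O(1/n)$ to $\bE[\hat f_k(\bx)]$.

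On the good event the kernel matrix satisfies $\bK T=TG_n$, where $G_n=c_n(C_0\Phi+D)$. The response vector is $Tf$, so
$$\hat f_k(\bx)=\big(K(\bx,\bx_i)\big)_i^\top g(\bK)Tf=c_n\big(C_0\Phi\,g(G_n)f\big)_j .$$
The matrix $\Phi^{1/2}G_n\Phi^{-1/2}$ is symmetric and is within $O(n^{-1/4})$ of $G\succ0$. By Lemma \ref{lem:filter} (i), the right side tends to $(C_0g(G)f)_j$ uniformly in $k$, $\nu$ and $\bx$.
\end{proof}

For the uncorrected network, $k=0$ and $\nu=1$, the limiting residual is
\begin{equation}\label{eq:res}
f-C_0(I+G)^{-1}f=(I+D)(I+G)^{-1}f.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:exact}]
To prove (i), put $s=\kappa^2/(n\lambda)$ and first suppose $f^*\in\calH_K$. The operator $Z=\hat L/\lambda$ is a sum of independent terms, and
$$\bE[(Z-C)^2]\preceq\frac1{n\lambda^2}\bE[K(\bx,\bx)K_\bx\otimes K_\bx]\preceq sC .$$
So Lemma \ref{lem:rep} applies, and $\lambda\|Uf\|^2=\|f\|_{L^2}^2$ for $f\in\calH_K$. Let $v=Af^*$ and $u=AQ_2v$, so that $Bf^*=v-u$. With $\ba=Uv$ and $\bb=Uu$,
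$$b_K=\sqrt\lambda\,\|\ba\|,\qquad b_K^\sharp=\sqrt\lambda\,\|\ba-\bb\|.$$
It suffices to show that the three terms on the right of \eqref{eq:id} are nonnegative. Since $(I+Q_1)u=Q_2v$, the first is $\langle u,Q_2v-Q_1u\rangle_K=\|u\|_K^2$. The vector $\bz$ lies in the range of $U$, so $\langle\bz,D\bz\rangle\le s\|\bz\|^2$. As $h$ is concave and increasing, Jensen's inequality shows that the second is nonnegative. The third is nonnegative because $0\preceq L\preceq I$.

If $f^*$ is bounded, it belongs to the space of the kernel $K(\bx,\bx')+\theta f^*(\bx)f^*(\bx')$ for every $\theta>0$. Apply the case just proved and let $\theta\to0$. The noise free estimators converge uniformly and $\Gamma$ is continuous, so (i) holds for $f^*$. Finally, $|\hat f_k(\bx)|$ is at most a constant times $\sum_i|y_i|$. Hence $f^*\mapsto\bE[\hat f_k]$ is a bounded linear map on $L^2$, and (i) follows by density.

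To prove (ii), we make all three terms vanish. In $\RR^2$ take
$$D=\diag(0,s),\qquad\ba=(a_1,\ 2\rho-1-\ell)^\top,\qquad\bb=\rho\,(a_1,\ 1+\ell)^\top .$$
Then $\bz=(0,\,2\rho(1+\ell-\rho))^\top$, and the second coordinate of $\bq$ is zero. So the last two terms of \eqref{eq:id} vanish. The first term is
$$\rho(1-\rho)a_1^2-\rho\ell(1+\ell)\big(\rho(1+\ell)+\ell(1+\ell-2\rho)\big),$$
which vanishes for some $a_1>0$. For this choice,
$$\|\ba-\bb\|=\Gamma(s)\|\ba\|,\qquad\bb^\top L^2\ba=\bb^\top L\bb .$$
Apply Lemma \ref{lem:real} with $C_0=\theta\bb\bb^\top$, $\theta>0$, and $f=(I+G)L\ba$. The matrix $G$ is invertible because $a_1\ne0$. By \eqref{eq:res}, the uncorrected residual is $\ba$. The correction adds $(1+x)^{-2}$ to $g(x)$. By the Sherman--Morrison formula, the corrected residual is
$$\ba-\theta\bb\bb^\top(I+G)^{-1}L\ba=\ba-\frac{\theta\,\bb^\top L^2\ba}{1+\theta\,\bb^\top L\bb}\,\bb .$$
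This tends to $\ba-\bb$ as $\theta\to\infty$, which proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:retune}]
For $s<6$ take $K=0$ and $f^*=1$. For $s\ge6$, let $\eta=1/400$ and $\tau\in\{1,3\}$, and set
$$\alpha=\sqrt{(1+\eta)\tau},\quad u=\big(\alpha,\sqrt{\eta(s-\tau)}\big)^\top,\quad C_0=uu^\top,\quad D=\diag(0,s).$$
Its trace and determinant show that $G=C_0+D$ has eigenvalues $\tau$ and $\tau'=(1+\eta)s$. Also $Ge_1=\alpha u$. Take $f=(I+G)e_1=e_1+\alpha u$ and write $\psi(x)=(1+x)g(x)$. Then
$$f-C_0g(G)f=e_1+\alpha(1-\vartheta)u,\qquad
\vartheta=\frac{e_1^\top G\psi(G)e_1}{e_1^\top Ge_1}=(1-\pi)\psi(\tau)+\pi\psi(\tau'),$$
where the weight $\pi\in[0,1]$ does not depend on $\psi$. Inserting the function $1/x$ in place of $\psi$ gives $\pi=\eta/(1+\eta-\tau/s)\le1/200$.

For the uncorrected network $\psi=1$, and the residual is $e_1$. For $k\ge1$ and any $\nu$, Lemma \ref{lem:filter} (ii) gives $|\psi(\tau)-1|\ge1/50$ for one of the two values of $\tau$. Since $0\le\psi(\tau')\le2$, for that value
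$$|1-\vartheta|\ge\frac{1-\pi}{50}-\pi\ge\frac1{100}.$$
The second coordinate of the residual then has absolute value at least $\frac1{100}\sqrt{\eta s/2}$. Apply Lemma \ref{lem:real} with $m=4$ to the direct sum of the examples for $\tau=1$ and $\tau=3$.
\end{proof}

\section{Learning with block wise data}
\label{sec:block}

Let $\mse_t$ be the mean squared error of the uncorrected estimator averaged over $t$ independent blocks. As before, we use the Euclidean norm for ridge regression and the $L^2$ norm for the kernel network. Let $\mse_t(k,\lambda')$ be the same quantity for the correction of order $k$ with penalty $\lambda'$. As $t\to\infty$ these tend to the squared biases, so $\Gamma(s)^2$ is the exact worst ratio of the limiting prediction errors. For ridge regression we can follow the loss at every time.

\begin{theorem}\label{thm:stream}
In the setting of Section \ref{sec:rr}, the following hold for all $t\ge1$.
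\begin{enumerate}
\item[{\rm(i)}] Always $\mse_1(1,\lambda)\le4\,\mse_1$ and $\mse_t(1,\lambda)\le(6+\min\{\sigma t,\Delta^2\})\,\mse_t$.
\item[{\rm(ii)}] If $\lambda\ge M^2e^{-c_0n}$, then for some model and an absolute constant $c>0$,
$$\inf_{k\ge1,\ \lambda'>0}\mse_t(k,\lambda')\ge c\,(1+\min\{\sigma t,\Delta^2\})\,\mse_t>0.$$
\end{enumerate}
\end{theorem}

\begin{proof}
With $R=(I+Z)^{-1}$ we have $\hat\bw-\bw=-R\bw+\zeta$ and $\hat\bw^\sharp-\bw=-R^2\bw+(I+R)\zeta$, where $\zeta$ has mean zero given the inputs. This gives $\mse_1(1,\lambda)\le4\,\mse_1$, and hence
$$\mse_t(1,\lambda)\le(b^\sharp)^2+4\,\mse_1/t\le(b^\sharp)^2+4\,\mse_t .$$
By Lemma \ref{lem:rep}, the matrix $\Omega=B-A^2=A(Q_1-Q_2)A$ satisfies $0\preceq\Omega\preceq\sigma A(I-A)\preceq\frac\sigma4I$. The variance of $\hat\bw$ is $v=\bw^\top\Omega\bw+\bE\|\zeta\|^2$. Therefore
$$b^\sharp\le\|A^2\bw\|+\|\Omega\bw\|\le b+\tfrac12\sqrt{\sigma v},$$
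and the Cauchy--Schwarz inequality gives $(b^\sharp)^2\le(1+\sigma t/4)\,\mse_t$. Theorem \ref{thm:rrup} gives $(b^\sharp)^2\le(2+\Delta^2/8)\,\mse_t$. This proves (i).

For (ii), take $\bx=0$ if $\min\{\sigma t,\Delta^2\}\le\Delta_0^2$. Otherwise take the model in the proof of Theorem \ref{thm:rrlow}. It is noise free, so $v\le\sigma\bw^\top A\bw$. By \eqref{eq:ridgesmall}, $\mse_t=O(\tau_0^{-2}+\sigma/(\tau_0t))$. By \eqref{eq:corrlarge}, every corrected error is at least a constant times $\sigma^2/\tau_0$.
\end{proof}

The loss can be avoided by computing the estimate and its correction on different blocks. A superscript $(i)$ will refer to block $i$. On the first block we use the uncorrected estimator. For $i\ge2$ we use
$$\tilde\bw^{(i)}=\hat\bw^{(i)}+\lambda(\lambda I+\hat\Sigma^{(i)})^{-1}\hat\bw^{(i-1)},\qquad
\tilde f^{(i)}(\bx)=\hat f^{(i-1)}(\bx)+\frac{\hat e^{(i)}(\bx)}{1+\gamma^{(i)}(\bx)}.$$
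Here $\hat e^{(i)}$ is the kernel network fitted on block $i$ to the residuals $y-\hat f^{(i-1)}(\bx)$, and
$$\gamma^{(i)}(\bx)=\tfrac1n\langle K_\bx,(\lambda I+\hat L^{(i)})^{-1}K_\bx\rangle_K .$$
The denominator matters. Without it, the residual map \eqref{eq:res} would be applied twice, and in the example of Theorem \ref{thm:retune} this map is invertible with norm of order $\sqrt s$.

\begin{theorem}\label{thm:safe}
For either estimator, and for every model, $n$ and $\lambda$ as above, the following hold. Here $b$ denotes the uncorrected bias, $b(n,\lambda)$ or $b_K(n,\lambda)$.
\begin{enumerate}
\item[{\rm(i)}] The norm of the bias is at most $b$.
\item[{\rm(ii)}] The average over $t$ blocks has mean squared error at most $b^2+10\,\mse_1/t\le11\,\mse_t$.
\item[{\rm(iii)}] For $i\ge2$ and fixed $\lambda$, the bias tends as $n\to\infty$ to $-\lambda^2(\lambda I+\Sigma)^{-2}\bw$, where $\Sigma$ is the covariance of $\bx$, or to $-\lambda^2(\lambda I+L_K)^{-2}f^*$. These are the limits obtained for the corrections in \cite{Wu}.
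\end{enumerate}
\end{theorem}

\begin{proof}
For ridge regression, $\tilde\bw^{(i)}-\bw=R^{(i)}(\hat\bw^{(i-1)}-\bw)+\zeta^{(i)}$. By independence, its mean is $-A^2\bw$ and its mean square is at most $2\,\mse_1$. Since $\|A\|\le1$ and $A\to\lambda(\lambda I+\Sigma)^{-1}$, this proves (i) and (iii).

For the kernel network, let $\bx_1,\dots,\bx_n$ be the inputs of block $i$ and $\bx_0$ an independent test point. Let $\bK$ be the kernel matrix of these $n+1$ points and $H=\bK(n\lambda I+\bK)^{-1}$. By the Sherman--Morrison formula, the damped fit to responses $e_1,\dots,e_n$ takes the value $\sum_{j\ge1}H_{0j}e_j$ at $\bx_0$. For $\varphi\in L^2$ define
$$(\hat W\varphi)(\bx_0)=\sum_{j=1}^nH_{0j}\varphi(\bx_j),\qquad W\varphi=\bE[\hat W\varphi],$$
where the expectation is over the block. Both $H$ and its diagonal part lie between $0$ and $I$. Exchangeability therefore gives
\begin{equation}\label{eq:W}
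\bE\|\hat W\varphi\|_{L^2}^2=\frac1{n+1}\bE\big\|(H-\diag H)(\varphi(\bx_j))_{j=0}^n\big\|^2\le\|\varphi\|_{L^2}^2 .
\end{equation}
In particular $\|W\|\le1$.

The integral kernel of $W$ is $n\,\bE[H_{01}\,|\,\bx_0,\bx_1]$. Condition on $\bx_2,\dots,\bx_n$ and put
$$k_{ab}=\Big\langle K_{\bx_a},\Big(n\lambda I+\sum_{j\ge2}K_{\bx_j}\otimes K_{\bx_j}\Big)^{-1}K_{\bx_b}\Big\rangle_K,\qquad a,b\in\{0,1\}.$$
By the Woodbury identity, the leading $2\times2$ block of $H$ is $I-(I+(k_{ab}))^{-1}$. Thus
$$H_{01}=\frac{k_{01}}{(1+k_{00})(1+k_{11})-k_{01}^2}=\sum_{m=0}^\infty\frac{k_{01}^{2m+1}}{(1+k_{00})^{m+1}(1+k_{11})^{m+1}} .$$
The series converges uniformly. By the Schur product theorem, each term is a positive semidefinite kernel in $(\bx_0,\bx_1)$. Hence $W$ is self-adjoint and $0\preceq W\preceq I$. By independence of the blocks,
\begin{equation}\label{eq:mean}
f^*-\bE[\tilde f^{(i)}]=(I-W)(f^*-\bE[\hat f]),
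\end{equation}
which proves (i).

Let $n\to\infty$ with $\lambda$ fixed. By the law of large numbers, the kernel network fitted to $\varphi\in L^2$ converges in probability in $\calH_K$ to $(\lambda I+L_K)^{-1}L_K\varphi$. Its squared norm has mean at most $\|\varphi\|_{L^2}^2/\lambda$, so it also converges in mean. Since $\gamma^{(i)}\le\kappa^2/(n\lambda)\to0$, the contractions $W$ converge strongly to $(\lambda I+L_K)^{-1}L_K$. Now (iii) follows from \eqref{eq:mean}.

It remains to prove (ii). The error $f^*-\tilde f^{(i)}$ is the sum of $(I-\hat W)(f^*-\hat f^{(i-1)})$ and a noise term orthogonal to it in mean square. By \eqref{eq:W}, the first part has mean square at most $4\,\mse_1$. The noise term is that of the kernel network divided by $1+\gamma^{(i)}\ge1$. So in both settings each estimator has variance at most $5\,\mse_1$. The estimators with odd $i$ are independent, and so are those with even $i$. The variance of their average is therefore at most $10\,\mse_1/t$, and its bias is at most $b$ by (i).
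\end{proof}

\section{Conclusions and discussions}
\label{sec:con}

At a fixed block size, whether the plug-in correction is safe depends on the norm and on the penalty. For prediction the worst factor is exactly $\Gamma(\kappa^2/(n\lambda))$, which is small for $\lambda\ge\kappa^2/n$ and unbounded below that scale. For the coefficients the critical scale is the much larger $M^2n^{-2/3}$. Splitting the estimate and the correction between consecutive blocks, with leverage damping in the kernel case, keeps the asymptotic gain and removes the risk of a larger bias.

These are worst case statements, and they do not conflict with the gains observed in \cite{Wu}. Our examples are high dimensional, and their targets depend on $\lambda$. The constant $\Gamma(s)$ is approached as $n\to\infty$ with kernels that vary with $n$. We have not determined the worst ratio for a prescribed dimension or a prescribed kernel, nor the exact constant for corrections of order $k\ge2$.

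\end{document}
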